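\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iu}{\mathrm{i}}

\begin{document}
\title{Cycle-Free Real-Time Pricing for Autonomous Load Balancing: A Shapley Characterization under Merit-Order Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under real-time pricing, automated consumers keep rescheduling their loads in response to one another. In this paper we determine which pricing schemes prevent this process from cycling. We consider all schemes that divide the cost of each time slot exactly among its users, through non-negative continuous payments that depend on the demands in that slot and are convex in the payer's own demand. Loads are divisible and may be subject to arbitrary compact convex constraints over any number of slots. For every merit-order cost (convex, piecewise linear and not linear) and every fixed number $N\ge2$ of consumers, we prove that a scheme excludes best-response cycles in all games if and only if it is a generalized weighted Shapley value. Every other scheme, including average-cost and increasing-block pricing, has a robust cycle in a game where only two consumers are flexible and each of them only shifts a fixed load shape in time. Among schemes that are defined for all convex costs and are continuous in the cost, the same family is characterized by convergence of round-robin best responses for all differentiable, strictly convex costs. The limit is then the unique Nash equilibrium. Finally, for merit-order costs, exactly one cycle-free scheme charges equal demands equally, and none gives the protection against large consumers that increasing-block pricing provides.
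\end{abstract}

\section{Introduction}

An electricity retailer buys from its cheapest source first and turns to dearer ones as the load grows. In the usual idealization its marginal cost is therefore a staircase, known as the merit order. Real-time pricing passes the cost of each time slot on to the consumers who use that slot, so that their schedulers move flexible loads away from the peaks.

This works without central control only if the schedulers settle down. The existence of a Nash equilibrium does not ensure that they do, since each new schedule changes the bills of the other consumers and may prompt another round of changes. The retailer usually knows neither the consumers' technical constraints nor their revenues. It would therefore like a pricing scheme that prevents cycles whatever these are.

Such questions have been studied with game theory. In \cite{mr}, best responses reach an equilibrium of minimum cost, but the cost of the whole day is shared according to daily consumption, rather than slot by slot. Agarwal and Cui \cite{ac} formulated slot-by-slot billing as an atomic splittable flow game in the sense of \cite{ors}. They compared average-cost pricing with an increasing-block scheme, which is the serial rule of \cite{ms}, and asked when one is preferable to the other. Their analysis concerns the equilibria of these two schemes, and not how equilibria are reached. In \cite{jbgo}, cyclic best responses were shown to converge under average-cost pricing with affine prices. More recently, \cite{harks} characterized the costs for which atomic splittable games are monotone, have unique equilibria, or are stable under Frank--Wolfe dynamics for all strategy sets. These works start from a given payment rule.

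The closest results on the choice of the rule concern indivisible decisions. When each player selects a subset of resources, the generalized weighted Shapley values are the only budget-balanced rules that guarantee a pure equilibrium. This was proved for network design in \cite{crv} and for arbitrary fixed cost functions in \cite{gmw}; see \cite{ks} for a related result on best responses in clustering games. However, these theorems do not apply to divisible loads. There an equilibrium exists under every continuous rule that is convex in the payer's demand. Even for cycles the analogous statement is false: for a quadratic cost and two consumers we give a cycle-free scheme that is not a Shapley value.

In this paper we show that a single step in the merit order restores the characterization. We consider slot-by-slot schemes whose payments are budget balanced, non-negative, zero for zero demand, continuous, and convex in the payer's demand. For any set of merit-order costs, such a scheme excludes best-response cycles for all compact convex load constraints and all numbers of slots if and only if it is a generalized weighted Shapley value (Theorem~\ref{thm:main}). We assume no symmetry, no differentiability of the payments, and no additivity in the cost. The result passes to differentiable, strictly convex costs when the scheme is defined for all convex costs and depends continuously on the cost (Theorem~\ref{thm:smooth}). In particular, for every merit-order cost both schemes of \cite{ac} can cycle, and so can every scheme that keeps the protection offered by increasing-block pricing. The cycles use load constraints other than the single daily energy requirement of \cite{ac}.

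The sufficiency of Shapley pricing follows from a known potential \cite{hm,kr}, and our contribution is the converse. As in \cite{crv,gmw}, we build games from copies of given resources, and we begin with cycles of four moves, as in \cite{mosh}. With divisible loads these cycles yield only inequalities. We supplement them with long rotating cycles, and then use budget balance to determine the payments cell by cell on a hyperplane arrangement.

Section~\ref{sec:model} gives the model. Section~\ref{sec:shapley} treats Shapley pricing, and Section~\ref{sec:cycles} treats all other schemes. Section~\ref{sec:cons} derives consequences, and Section~\ref{sec:concl} concludes.

\section{System Model}
\label{sec:model}

One retailer serves a fixed set $\cN=\{1,\dots,N\}$ of consumers, where $N\ge2$. The demands in a single slot form a vector $z\in\R_+^N$. We write $z_S=\sum_{i\in S}z_i$, use the same convention for other vectors, and denote the unit vectors by $\e_i$.

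A \emph{cost function} is a convex non-decreasing function $C:\R_+\to\R_+$ with $C(0)=0$. It is a \emph{merit-order cost} if it is piecewise linear with finitely many breakpoints, and at least one. We call it \emph{smooth} if it is differentiable and strictly convex. Costs are finite, so no hard supply capacity is imposed.

\begin{defi}
A \emph{pricing scheme} on a set $\cC$ of cost functions specifies payments $M_i(C;z)$, for $C\in\cC$ and $z\in\R_+^N$, such that:
\begin{itemize}
\item[P1:] $\sum_iM_i(C;z)=C(z_{\cN})$;
\item[P2:] $M_i(C;z)\ge0$, with equality when $z_i=0$;
\item[P3:] $M_i(C;z)$ is continuous in $z$ and convex in $z_i$.
\end{itemize}
\end{defi}

We omit $C$ when it is fixed. The average-cost and increasing-block schemes of \cite{ac} are examples. Their payments are, respectively,
\[
\frac{z_i}{z_{\cN}}\,C(z_{\cN})
\qquad\text{and}\qquad
\int_0^{z_i}C'\Big(\sum_j\min(s,z_j)\Big)ds .
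\]

Let $D_i^+$ and $D_i^-$ denote the right and left derivatives in $z_i$, and let $g_i^\pm=D_i^\pm M_i$ be the marginal prices. We use the following facts.
\begin{itemize}
\item[F1:] The function $g_i^+$ is upper semicontinuous on $\R_+^N$, being an infimum of continuous difference quotients. Also, $g_i^\pm(z+\eps\e_i)\to g_i^+(z)$ as $\eps\downarrow0$.
\item[F2:] For a merit-order cost, $g_i^\pm$ lies between $0$ and the largest slope of $C$. This follows from convexity, P2 and $M_i\le C(z_{\cN})$.
\item[F3:] If finite convex functions $f_n$ converge pointwise to a finite $f$ on $(0,\infty)$ and $s_n\to s>0$, then $\partial f_n(s_n)$ is eventually contained in any given neighborhood of $\partial f(s)$ \cite[Thm.~24.5]{rock}.
\end{itemize}

\subsection{Noncooperative Load Balancing Game}

A \emph{game} has $T$ slots with costs $C_1,\dots,C_T\in\cC$. Consumer $i$ chooses a demand vector $x^i$ from a non-empty compact convex set $\cX^i\subset\R_+^T$ and earns a continuous concave revenue $E^i(x^i)$. With $x_t=(x_t^1,\dots,x_t^N)$, it minimizes
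\[
J^i(x)=\sum_{t=1}^TM_i(C_t;x_t)-E^i(x^i).
\]
Every such game has a Nash equilibrium \cite{rosen}. In the \emph{round-robin dynamics}, consumers $1,\dots,N$ repeatedly take turns to adopt a best response.

\begin{defi}
A \emph{best-response cycle} is a non-trivial closed sequence of profiles in which, at each step, one consumer moves to a best response and strictly lowers its $J^i$. It is \emph{robust} if each of these moves is the unique best response, and remains so after a small change in the other consumers' strategies. A scheme is \emph{cycle-free} if no game has a best-response cycle.
\end{defi}

Our cycles occur in games of a simple kind. In a \emph{shift game}, revenues are zero and all but two consumers have fixed demand vectors. For each of the remaining two, $\cX^i$ is the convex hull of $m$ equally spaced cyclic shifts of one vector. Such a consumer divides a process with a fixed load shape among $m$ starting times, and its daily energy is constant.

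For example, let $N=2$, $T=4$ and $C_t(s)=\max(s-20,0)$. Consumer 1 mixes $\mathbf u^0$ and $\mathbf u^1$, and consumer 2 mixes $\mathbf v^0$ and $\mathbf v^1$, where
\[
\mathbf u^0=(12,4,14,9),\quad \mathbf u^1=(14,9,12,4),\quad
\mathbf v^0=(4,14,9,12),\quad \mathbf v^1=(9,12,4,14).
\]
Under increasing-block pricing, consumer 1 pays $1+2\xi$ against $\mathbf v^1$ if it puts weight $\xi$ on $\mathbf u^1$. Its best response is thus $\mathbf u^0$. By the same calculation the next best responses are $\mathbf v^0$, $\mathbf u^1$, $\mathbf v^1$, and so on forever.

\subsection{Atomic Congestion Games with Splittable Flows}

In an \emph{atomic splittable congestion game}, player $i$ divides a demand $\beta_i$ among finitely many bundles of resources. Its load on a resource is the total amount assigned to the bundles containing that resource. If resources are read as slots, this is a zero-revenue game of the form above. The usual version of the model \cite{ors,rs} uses average-cost pricing. We return to these games in Section~\ref{sec:flows}.

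\section{Nash Equilibrium with Shapley Pricing}
\label{sec:shapley}

We first recall the generalized weighted Shapley values \cite{kalai}.

\begin{defi}
A \emph{weight system} $\omega$ consists of an ordered partition of $\cN$ into classes and of weights $\lambda_i>0$. It defines a random order of the consumers. The classes come in their given order. Within a class, consumers are ordered by independent arrival times with distribution functions $u^{\lambda_i}$ on $[0,1]$. If $\mathcal P_i$ is the set of predecessors of $i$, the \emph{Shapley scheme} $M^\omega$ charges
\[
M_i^\omega(C;z)=\mathbb E\big[C(z_{\mathcal P_i}+z_i)-C(z_{\mathcal P_i})\big].
\]
The case of one class with equal weights is the \emph{Shapley--Shubik scheme} \cite{shubik}.
\end{defi}

Properties P1--P3 hold for each order and hence for $M^\omega$. No payment depends on the demands of later classes.

Let $B$ be a class and $A$ the union of the earlier classes. Put
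\[
\Phi_B(C;z)=\sum_{\emptyset\ne G\subseteq B}c_G\,C(z_A+z_G),\qquad
c_G=\int_0^1u^{\lambda_G-1}\prod_{j\in B\setminus G}(1-u^{\lambda_j})\,du>0 .
\]
For $i\in G\subseteq B$, the event $\mathcal P_i\cap B=G\setminus\{i\}$ has probability $\lambda_ic_G$. This gives the potential identity of \cite{hm}:
\begin{equation}\label{eq:pot}
M_i^\omega(C;z)=\lambda_i\big[\Phi_B(C;z)-\Phi_B(C;z-z_i\e_i)\big],\qquad i\in B.
\end{equation}

\begin{thm}\label{thm:suff}
Every Shapley scheme is cycle-free on the set of all cost functions. If all costs in a game are smooth, its Nash equilibrium under a Shapley scheme is unique, and the round-robin dynamics converge to it from every profile.
\end{thm}

\begin{proof}
For each class $B$ let
\[
\Psi_B(x)=\sum_t\Phi_B(C_t;x_t)-\sum_{i\in B}E^i(x^i)/\lambda_i .
\]
By \eqref{eq:pot}, a move of $i\in B$ changes $J^i$ by $\lambda_i$ times the change in $\Psi_B$. Moves in later classes leave $\Psi_B$ unchanged. Given a cycle, let $B$ be the earliest class in which someone moves. Then $\Psi_B$ never rises and sometimes falls along the cycle, which is impossible.

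Now let the costs be smooth and fix the strategies of the classes before $B$. As a function of $(x^i)_{i\in B}$, $\Psi_B$ is strictly convex, because of the terms with $|G|=1$. It is a differentiable convex function plus convex terms that each involve one consumer. The optimality conditions of the individual consumers therefore add up to the condition for a global minimum. Hence all members of $B$ play best responses exactly at the unique minimizer of $\Psi_B$. Proceeding class by class gives a unique equilibrium $\hat x$.

Best responses are unique and hence continuous, so one round defines a continuous map $\Gamma$. The set $\Omega$ of limit points of an orbit is compact and satisfies $\Gamma(\Omega)=\Omega$. Suppose that the classes before $B$ agree with $\hat x$ throughout $\Omega$. Let $x$ maximize $\Psi_B$ on $\Omega$, and write $x=\Gamma(x')$ with $x'\in\Omega$. The earlier classes do not move in this round, so $\Psi_B(x)\le\Psi_B(x')\le\Psi_B(x)$. Thus no member of $B$ moves either, and $x$ minimizes $\Psi_B$ given the earlier classes. Since $x$ also maximizes $\Psi_B$ on $\Omega$, class $B$ agrees with $\hat x$ throughout $\Omega$. By induction, $\Omega=\{\hat x\}$.
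\end{proof}

{\bf\noindent Remark:} With identical smooth slots, zero revenue and only the constraints $\sum_tx_t^i=\beta_i$, uniqueness and symmetry give the flat profile $x_t^i=\beta_i/T$ found in \cite{ac}.

The Shapley--Shubik scheme also has an efficiency guarantee under arbitrary constraints, by the potential argument of \cite{kr}. Let revenues be zero and let the costs be polynomials of degree at most $p$ with non-negative coefficients. If $G_u$ contains each consumer independently with probability $u$, then $\Phi_{\cN}(C;z)=\int_0^1\mathbb E\,C(z_{G_u})\,du/u$. Convexity gives
\[
u^pC(z_{\cN})\le C(uz_{\cN})\le\mathbb E\,C(z_{G_u})\le uC(z_{\cN}),
\]
so $C/p\le\Phi_{\cN}\le C$. As the costs are differentiable, every equilibrium minimizes $\Psi_{\cN}$, and so costs at most $p$ times the optimum. Under average-cost pricing the worst ratio in splittable congestion games is $((1+\sqrt p)/2)^p$ for $p\ge3$ \cite{rs}.

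\section{Best-Response Cycles with Other Pricing Schemes}
\label{sec:cycles}

In this section we prove the converse.

\begin{thm}\label{thm:main}
Let $N\ge2$, let $\cC$ be any non-empty set of merit-order costs, and let $M$ be a scheme on $\cC$ satisfying P1--P3. Exactly one of the following holds.
\begin{enumerate}
\item[(a)] There is a weight system $\omega$ with $M=M^\omega$ on $\cC$, and $M$ is cycle-free.
\item[(b)] Some shift game with costs in $\cC$ has a robust best-response cycle.
\end{enumerate}
\end{thm}

The set $\cC$ may consist of one cost, in which case all slots in (b) have that cost.

{\bf\noindent Remark:} The theorem does not hold for an arbitrary fixed convex cost. Let $N=2$ and $C(s)=s^2$, and take the mean of the average-cost and increasing-block payments. The marginal price of consumer 1 is $2z_1+z_2/2+\min(z_1,z_2)$. It grows at rate at least $2$ in $z_1$ and is $3/2$-Lipschitz in $z_2$. Hence, in every game, both best-response maps are contractions with ratio $3/4$ in the Euclidean norm, and there are no cycles. A Shapley scheme has $M_1=z_1^2+2\theta z_1z_2$ for a constant $\theta$. The values $M_1(1,1)=2$ and $M_1(1,2)=5/2$ exclude this form.

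\subsection{Loops and Shift Games}

Fix consumers $i\ne j$ and an integer $m\ge2$. A \emph{loop of length $m$} consists of a cost $C\in\cC$, fixed demands for the other consumers, and positive demands $u_k$ for $i$ and $v_k$ for $j$, indexed by $k\in\Z_m$. We display only the coordinates $(z_i,z_j)$. For $l\in\Z_m\setminus\{0\}$ define
\[
P_l=\min\sum_kp_k(u_{k+l}-u_k),\qquad Q_l=\min\sum_kq_k(v_{k+l}-v_k).
\]
Here $p_k$ ranges over $[g_i^-,g_i^+]$ at $(u_k,v_{k-1})$, and $q_k$ ranges over $[g_j^-,g_j^+]$ at $(u_k,v_k)$.

\begin{defi}
A \emph{rotor} is a finite family of loops, with the same $i,j,m$ and with positive weights, such that the weighted sum of the $P_l$ and the weighted sum of the $Q_l$ are positive for every $l\ne0$.
\end{defi}

\begin{lem}\label{lem:rotor}
If a scheme has a rotor, then a shift game using only the costs of that rotor has a robust best-response cycle. This holds for arbitrary cost functions.
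\end{lem}

\begin{proof}
The inequalities are strict, so the weights may be taken rational. After scaling them and repeating loops, we may take them all equal to $1$. Index the loops by $r$ and create slots $(\phi,r)$, $\phi\in\Z_m$, in lexicographic order. Slot $(\phi,r)$ has the cost and the fixed demands of loop $r$. Let $\mathbf u^k$ and $\mathbf v^k$ have entries $u^r_{\phi+k}$ and $v^r_{\phi+k}$ in this slot. Let $\cX^i$ be the convex hull of the $\mathbf u^k$, and $\cX^j$ that of the $\mathbf v^k$. With zero revenues this is a shift game.

Suppose that $j$ plays $\mathbf v^{k-1}$. Every subgradient $\mathbf p$ of $J^i$ at $\mathbf u^k$ satisfies
\[
\mathbf p\cdot(\mathbf u^{k+l}-\mathbf u^k)\ge\sum_rP_l^r>0,\qquad l\ne0 .
\]
Thus the $\mathbf u^k$ are distinct, and $\mathbf u^k$ is the unique best response. Likewise $\mathbf v^k$ is the unique best response to $\mathbf u^k$. These moves form a cycle of length $2m$. By P3 and F3, the strict inequalities survive a small change in the opponent's strategy.
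\end{proof}

By Theorem~\ref{thm:suff} and Lemma~\ref{lem:rotor}, it suffices to prove that a scheme without rotors is a Shapley scheme. \emph{For the rest of this section, $\cC$ consists of merit-order costs and $M$ has no rotor.}

\subsection{Conditions on Pairs of Consumers}

We say that $i$ \emph{ignores} $j$ if $M_i(C;z)$ is independent of $z_j$ for every $C\in\cC$.

\begin{lem}\label{lem:rect}
There are numbers $w_{ij}\ge0$ for $i\ne j$, with $w_{ij}+w_{ji}>0$, such that
\begin{equation}\label{eq:rect}
w_{ij}(u'-u)\big[g_i^+(u',v')-g_i^-(u,v)\big]
+w_{ji}(v'-v)\big[g_j^+(u,v')-g_j^-(u',v)\big]\ge0
\end{equation}
for all $i\ne j$, all $C\in\cC$, all demands of the other consumers, and all $0<u<u'$ and $0<v<v'$. If $w_{ji}=0$, then $i$ ignores $j$.
\end{lem}

\begin{proof}
Fix one ordering $(i,j)$ of each pair, and consider the points $(P_1,Q_1)$ given by its loops of length $2$. Their convex hull misses the open positive quadrant, since there is no rotor. By separation, some non-zero $(w_{ij},w_{ji})\ge0$ satisfies $w_{ij}P_1+w_{ji}Q_1\le0$ for all these loops. The choice $(u_0,u_1,v_0,v_1)=(u,u',v',v)$ gives \eqref{eq:rect}. The choice $(u,u',v,v')$ gives \eqref{eq:rect} with the roles of $i$ and $j$ exchanged.

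If $w_{ji}=0$, these two inequalities give $g_i^+(u',v')\ge g_i^-(u,v)$ for $0<u<u'$ and all distinct $v,v'>0$. Let $u'\downarrow u$ and integrate over $u$ from $0$. By P2 we obtain $M_i(u,v')\ge M_i(u,v)$. Exchanging $v$ and $v'$ gives equality, which extends to $v=0$ by continuity.
\end{proof}

Next we compare the ways in which two consumers can share a step of the marginal cost.

\begin{defi}
A vector $(s_i,s_j)\in\R_+^2$ is a \emph{jump} of the pair $i,j$ if the following holds. For every $\eta>0$ and every finite set $V$ of vectors $(d_i,d_j)$ with $d_i+d_j\ne0$, there are $C\in\cC$, $y\in\R_+^N$, $\eps>0$ and $\gamma_i,\gamma_j\in\R$ such that, at each point $y+\eps(d_i\e_i+d_j\e_j)$ with $(d_i,d_j)\in V$, the demands of $i$ and $j$ are positive and
\[
\big|g_k^\pm-\gamma_k-s_k\mathbf 1[d_i+d_j>0]\big|\le\eta,\qquad k=i,j .
\]
\end{defi}

\begin{lem}\label{lem:jump}
Let $(s_i,s_j)$ be a jump.
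\begin{enumerate}
\item[(a)] If $s_i>0$, then $w_{ji}>0$.
\item[(b)] If $s_i=0<s_j$, then $w_{ji}=0$.
\item[(c)] If $s_i,s_j>0$, then every jump of this pair is a multiple of $(s_i,s_j)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) If $w_{ji}=0$, then $i$ ignores $j$. The set $V=\{(0,1),(0,-1)\}$ then gives $s_i\le2\eta$ for every $\eta>0$.

(b) Take $V=\{-2,2\}\times\{0,1\}$ and apply \eqref{eq:rect} to the resulting rectangle. This gives $8\eta w_{ij}+(2\eta-s_j)w_{ji}\ge0$. Now let $\eta\downarrow0$.

(c) By (a) and (b), every non-zero jump of this pair has two positive entries. Call the consumers $1$ and $2$, and suppose that $s^1$ and $s^2$ are positive jumps that are not proportional. We construct a rotor.

Choose $\kappa>0$ so that the two numbers $\kappa(s_1^r/s_2^r)^{1/2}$, $r=1,2$, have product $1$. Denote them by $\rho$ and $\rho^{-1}$. Then $\rho\ne1$. The function $W(\theta)=\rho e^{\iu\theta}+\rho^{-1}e^{-\iu\theta}$ has $W(0)>2$, and its argument has non-zero derivative at $0$. For a large $m\ge3$ we can therefore choose $\theta$ with
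\[
\arg W(\theta)=\pi/m,\qquad Z:=2-|W(\theta)|<0 .
\]
Set $\zeta=e^{2\pi\iu/m}$ and
\[
U_r=(s_1^r)^{-1/2},\qquad
V_1=-\rho\, e^{\iu(\pi/m+\theta)}U_1,\qquad
V_2=-\rho^{-1}e^{\iu(\pi/m-\theta)}U_2 .
\]
Since $s_1^r|U_r|^2=1$ and $s_2^r|V_r|^2=\kappa^2$, we have
\begin{align*}
\sum_rs_1^r\,\overline{U_r}\,(U_r+\zeta^{-1}V_r)&=\sum_r\big(1+\zeta^{-1}V_r/U_r\big)=Z,\\
\sum_rs_2^r\,\overline{V_r}\,(U_r+V_r)&=\kappa^2\sum_r\big(1+U_r/V_r\big)=\kappa^2Z .
\end{align*}
Let $u_k^r=\operatorname{Re}(U_r\zeta^k)$ and $v_k^r=\operatorname{Re}(V_r\zeta^k)$. For $m\ge3$ and complex $X,Y$, we have $\sum_k\operatorname{Re}(X\zeta^k)\operatorname{Re}(Y\zeta^k)=\frac m2\operatorname{Re}(X\overline Y)$. Hence, for $l\ne0$,
\begin{equation}\label{eq:rot}
\begin{split}
\sum_{r,k}s_1^r(u_k^r+v_{k-1}^r)(u_{k+l}^r-u_k^r)&=\tfrac m2Z\big(\cos\tfrac{2\pi l}m-1\big)>0,\\
\sum_{r,k}s_2^r(u_k^r+v_k^r)(v_{k+l}^r-v_k^r)&=\tfrac m2\kappa^2Z\big(\cos\tfrac{2\pi l}m-1\big)>0 .
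\end{split}
\end{equation}
These are the rotor inequalities for marginal prices that are linear in the total demand. It remains to approximate such prices by sums of steps.

Let $(-L,L)$ contain all the numbers $u_k^r+v_{k-1}^r$ and $u_k^r+v_k^r$. Divide it into $n$ equal intervals, and choose in the $\nu$th interval a point $\tau_\nu$ different from these numbers. Then
\begin{equation}\label{eq:stair}
\Big|\frac{2L}n\sum_{\nu=1}^n\mathbf 1[h>\tau_\nu]-(h+L)\Big|\le\frac{2L}n,\qquad |h|<L .
\end{equation}
For each $r$, apply the definition of the jump $s^r$ to the set of all vectors $(u_k^r-\tau_\nu,v_{k-1}^r)$ and $(u_k^r-\tau_\nu,v_k^r)$. We obtain a cost $C^r$, a point $y^r$ and a scale $\eps_r$. Let loop $(r,\nu)$ have cost $C^r$, demands
\[
y_1^r+\eps_r(u_k^r-\tau_\nu)\qquad\text{and}\qquad y_2^r+\eps_rv_k^r
\]
for the two consumers, and the other demands as in $y^r$. Give it weight $2L/(n\eps_r)$.

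Constant terms in the marginal prices contribute nothing to $P_l$ or $Q_l$, since $\sum_k(u^r_{k+l}-u^r_k)=\sum_k(v^r_{k+l}-v^r_k)=0$. By \eqref{eq:stair}, the weighted sums of the $P_l$ and $Q_l$ therefore differ from the sums in \eqref{eq:rot} by $O(1/n+\eta)$. The implied constant is independent of $n$ and $\eta$. For large $n$ and small $\eta$ we have a rotor, which is a contradiction.
\end{proof}

\subsection{Payments on a Cell}

Fix $C\in\cC$ and $R\subseteq\cN$ with $|R|\ge2$. Set the demands outside $R$ to zero and work in $\R^R$. Consider the hyperplanes $\{z_S=b\}$, where either $\emptyset\ne S\subseteq R$ and $b$ is a breakpoint of $C$, or $S$ is a singleton in $R$ and $b=0$. They cut $(0,\infty)^R$ into finitely many open convex \emph{cells}. Every Shapley scheme is affine on each cell.

A \emph{floor} of a cell $K$ is the relative interior $F$ of a facet of $\overline K$ such that $F\subset\{z_S=b\}$ and $K\subset\{z_S>b\}$. A floor meets no other hyperplane of the arrangement. If $b>0$, a unique cell lies directly below it. The \emph{rank} of a cell is the number of hyperplanes that it lies above, so the cell below has smaller rank. Floors carry Lebesgue measure of dimension $|R|-1$.

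For $z\in\overline K$ and $k\in R$, let $t_k(z)$ be the largest $t$ with $z-t\e_k\in\overline K$. It is the minimum of $z_S-b$ over the floors of $K$ with $k\in S$. In particular $t_k$ is continuous, and $z-t_k(z)\e_k$ lies in the closure of such a floor.

\begin{lem}\label{lem:trace}
Let $F\subset\{z_S=b\}$ be a floor.
\begin{enumerate}
\item[(a)] Let $j\in S$ and let $M_j$ agree on $F$ with an affine function $\ell$. For every $d\in\R^R$ with $d_S>0$, the following limits hold in $L^1_{\rm loc}(F)$ as $\eps\downarrow0$:
\[
\frac{(M_j-\ell)(y+\eps d)}\eps\to d_S\big(g_j^+(y)-\partial_j\ell\big),\qquad g_j^\pm(y+\eps d)\to g_j^+(y).
\]
\item[(b)] Suppose that $b>0$ and that each $M_j$, $j\in S$, equals an affine function $\ell_j^-$ on the cell below $F$. Put $s_j(y)=g_j^+(y)-\partial_j\ell_j^-$. For almost every $y\in F$, $(s_i(y),s_j(y))$ is a jump for all distinct $i,j\in S$. If $S=R$, then also $\sum_js_j(y)>0$ almost everywhere.
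\end{enumerate}
\end{lem}

\begin{proof}
(a) For $d=d_S\e_j$ the limits hold pointwise by F1, and hence in $L^1_{\rm loc}$ by F2. In general, $y+\eps d=y'+\eps d_S\e_j$, where $y'=y+\eps(d-d_S\e_j)$ is a translate of $y$ within the hyperplane. Translation is continuous in $L^1_{\rm loc}$, which gives the claim.

(b) Convexity gives $s_j\ge0$. Almost every value of $s=(s_j)_{j\in S}$ lies in its essential range, so fix a vector $s^0$ in that range. Let $\eta$ and $V$ be given. There is a compact set $F_0\subset F$ of positive measure on which $|s-s^0|<\eta/2$. Regard each $d\in V$ as a vector supported on $\{i,j\}$.

If $d_S<0$ and $\eps$ is small, then $F_0+\eps d$ lies in the cell below, where $g_k^\pm=\partial_k\ell_k^-$. If $d_S>0$, then by (a), $g_k^\pm(y+\eps d)$ converges in measure on $F_0$ to $\partial_k\ell_k^-+s_k(y)$. As $V$ is finite, some $y\in F_0$ and some $\eps$ meet all the requirements for $(s_i^0,s_j^0)$ to be a jump, with $\gamma_k=\partial_k\ell_k^-$.

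Finally let $S=R$, and let $\delta>0$ be the increase in the slope of $C$ at $b$. By P1, $\sum_j(M_j-\ell_j^-)(y+\eps\e_i)=\delta\eps$ for small $\eps$. Part (a) gives $\sum_js_j=\delta$ almost everywhere.
\end{proof}

The next lemma is the main step. It shows that affine payments propagate from the floors of a cell to its interior.

\begin{lem}\label{lem:cell}
Let $K$ be a cell. Let $\ell_i$, $i\in R$, be affine functions whose sum is $C(z_R)$ on $K$, and put $\psi_i=M_i-\ell_i$ and $\sigma_i=D_i^+\psi_i$. Suppose that there are a set $B\subseteq R$ and numbers $\lambda_i>0$, $i\in B$, such that:
\begin{enumerate}
\item[(i)] every $\psi_i$ vanishes on the floors of $K$, and $\psi_i$ vanishes on $K$ for $i\notin B$;
\item[(ii)] $w_{ki}>0$ for all distinct $i,k\in B$;
\item[(iii)] on each floor $F\subset\{z_S=b\}$ of $K$, the functions $\sigma_j/\lambda_j$, $j\in S\cap B$, agree almost everywhere.
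\end{enumerate}
Then every $\psi_i$ vanishes on $K$.
\end{lem}

\begin{proof}
Fix a floor $F\subset\{z_S=b\}$ and a consumer $i\in S\cap B$. By F2, $\mu=\inf_F\sigma_i$ is finite. Steps 1--3 show that $\mu\ge0$. For $k\in B\setminus S$ put $\kappa_k=w_{ik}/w_{ki}\ge0$, and note that $\e_k$ is parallel to $F$.

\emph{Step 1.} If $k\in B\setminus S$, $L>0$ and $y,y+L\e_k\in F$, then
\begin{equation}\label{eq:step1}
\limsup_{\eps\downarrow0}\frac L\eps\,D_k^-\psi_k(y+\eps\e_i)\le\kappa_k\big[\sigma_i(y+L\e_k)-\sigma_i(y)\big].
\end{equation}
To see this, apply \eqref{eq:rect} to the pair $(i,k)$ and the rectangle $[y_i+\eps',y_i+\eps]\times[y_k,y_k+L]$, where $0<\eps'<\eps$. The affine parts cancel, leaving
\begin{multline*}
L\big[D_k^-\psi_k(y+\eps\e_i)-D_k^+\psi_k(y+L\e_k+\eps'\e_i)\big]\\
\le\kappa_k(\eps-\eps')\big[D_i^+\psi_i(y+L\e_k+\eps\e_i)-D_i^-\psi_i(y+\eps'\e_i)\big].
\end{multline*}
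Let $\eps'\downarrow0$. The second derivative on the left tends to $0$ by F3, because $\psi_k$ vanishes on $F$. The last derivative on the right tends to $\sigma_i(y)$ by F1. Dividing by $\eps$ and using F1 again gives \eqref{eq:step1}.

\emph{Step 2.} For $k\in B\setminus S$ and every $y\in F$,
\begin{equation}\label{eq:step2}
\limsup_{\eps\downarrow0}\frac{\psi_k(y+\eps\e_i)}\eps\le\kappa_k\big[\sigma_i(y)-\mu\big].
\end{equation}
Indeed, let $L=t_k(y)/n>0$ and $y^l=y-(n-l)L\e_k$. For large $n$ the points $y^1,\dots,y^{n+1}$ lie in $F$. Moreover $y^n=y$ and $t_k(y^1)=L$. For small $\eps$ the point $y^1+\eps\e_i$ lies in $K$. Since $\psi_k$ is convex in $z_k$ and vanishes on the closures of the floors,
\[
\psi_k(y+\eps\e_i)\le t_k(y^1+\eps\e_i)\,D_k^-\psi_k(y^1+\eps\e_i)+L\sum_{l=2}^nD_k^-\psi_k(y^l+\eps\e_i).
\]
The first coefficient tends to $L$. Apply \eqref{eq:step1} to each term. The bounds telescope, so the left side of \eqref{eq:step2} is at most
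\[
\kappa_k\big[\sigma_i(y^{n+1})-\sigma_i(y^1)\big]\le\kappa_k\big[\sigma_i(y+L\e_k)-\mu\big].
\]
Now let $n\to\infty$ and use the upper semicontinuity of $\sigma_i$.

\emph{Step 3.} By Lemma~\ref{lem:trace}(a) and (iii), there is a sequence $\eps\downarrow0$ along which, for almost every $y\in F$,
\[
\frac1\eps\sum_{j\in S\cap B}\psi_j(y+\eps\e_i)\to\frac{\lambda_{S\cap B}}{\lambda_i}\,\sigma_i(y).
\]
By P1 and (i), $\sum_{j\in B}\psi_j=0$ on $K$. Together with \eqref{eq:step2}, this gives
\[
\frac{\lambda_{S\cap B}}{\lambda_i}\,\sigma_i(y)+\big[\sigma_i(y)-\mu\big]\sum_{k\in B\setminus S}\kappa_k\ge0
\qquad\text{for almost every }y\in F.
\]
For each $\eta>0$ the set $\{y\in F:\sigma_i(y)<\mu+\eta\}$ is non-empty and relatively open, so it has positive measure. We may therefore let $\sigma_i(y)$ tend to $\mu$ in the last inequality. It follows that $\mu\ge0$.

\emph{Step 4.} Let $z\in K$ and $i\in B$. The point $y=z-t_i(z)\e_i$ lies in the closure of a floor with $i\in S$. Hence $\psi_i(y)=0$, and $\sigma_i(y)\ge0$ by Step 3 and upper semicontinuity. Convexity in $z_i$ gives $\psi_i(z)\ge0$. These non-negative numbers sum to zero over $i\in B$, so they all vanish.
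\end{proof}

\subsection{Identification of the Scheme}

Let $b_1$ denote the first breakpoint of a cost, and $c_0$ its slope on $[0,b_1]$.

\begin{lem}\label{lem:first}
For every $C\in\cC$, $M_i(C;z)=c_0z_i$ whenever $z_{\cN}\le b_1$.
\end{lem}

\begin{proof}
We use induction on the size of the support $R$ of $z$. For $|R|\le1$ the claim follows from P1 and P2. Otherwise apply Lemma~\ref{lem:cell} to the cell $K=\{z\in(0,\infty)^R:z_R<b_1\}$, with $\ell_i=c_0z_i$, unit weights, and
\[
B=\{i\in R:\ w_{ki}>0\text{ for all }k\in R\setminus\{i\}\}.
\]
The floors of $K$ lie in coordinate hyperplanes. Thus $\psi$ vanishes on them by induction, and (iii) is trivial. A consumer $i\in R\setminus B$ ignores some other $k\in R$, so $\psi_i(z)=\psi_i(z-z_k\e_k)=0$ on $K$. This proves (i), and (ii) holds by the choice of $B$. Continuity covers the case $z_R=b_1$.
\end{proof}

\begin{lem}\label{lem:weights}
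There is a weight system $\omega$ such that every consumer ignores all members of later classes, and $(\lambda_i,\lambda_j)$ is a jump whenever $i\ne j$ belong to the same class.
\end{lem}

\begin{proof}
Fix any $C\in\cC$ and start with $R=\cN$. The set $\{z\in(0,\infty)^R:z_R=b_1\}$ is a floor. By Lemma~\ref{lem:first}, the payments are affine on the cell below it. Lemma~\ref{lem:trace}(b) gives a non-zero vector $s\in\R_+^R$ such that every pair $(s_i,s_j)$ is a jump.

Make $\{j\in R:s_j>0\}$ the last class within $R$, with weights $\lambda_j=s_j$. By Lemmas~\ref{lem:jump}(b) and~\ref{lem:rect}, the remaining members of $R$ ignore this class. Repeat the construction on these remaining consumers. If only one is left, it forms the first class, with weight $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\omega$ from Lemma~\ref{lem:weights} and fix any $C\in\cC$. We show that $M=M^\omega$ on $\R_+^R$ by induction on $|R|$. The case $|R|\le1$ follows from P1 and P2. For larger $R$ it suffices, by continuity, to prove equality on every cell $K$. We do so by a second induction, on the rank of $K$.

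Let $\ell_i$ be the affine function that equals $M_i^\omega$ on $K$. Let $B^*$ be the last class that meets $R$, and put $B=B^*\cap R$. We check the hypotheses of Lemma~\ref{lem:cell}.

Each floor of $K$ lies in a coordinate hyperplane or borders a cell of smaller rank, so $\psi$ vanishes on it. If $i\in R\setminus B$ and $k\in B$, then neither $M_i$ nor $M_i^\omega$ depends on $z_k$. Setting $z_k=0$ shows that they are equal. This proves (i). Condition (ii) follows from Lemmas~\ref{lem:weights} and~\ref{lem:jump}(a).

For (iii), consider a floor $F\subset\{z_S=b\}$ with $|S\cap B|\ge2$. Then $b>0$, and on the cell below $F$ each $M_j=M_j^\omega$ is an affine function $\ell_j^-$. The function $\Phi_{B^*}$ is continuous and is affine on both cells. Its gradient therefore changes across $F$ by $c\sum_{j\in S}\e_j$ for some constant $c$. By \eqref{eq:pot}, $\partial_j\ell_j-\partial_j\ell_j^-=c\lambda_j$ for $j\in S\cap B$. In the notation of Lemma~\ref{lem:trace}(b),
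\[
s_j(y)=c\lambda_j+\sigma_j(y),\qquad j\in S\cap B .
\]
For almost every $y$ and all distinct $i,j\in S\cap B$, the pair $(s_i(y),s_j(y))$ is a jump. By Lemma~\ref{lem:jump}(c) it is a multiple of $(\lambda_i,\lambda_j)$. Hence $\sigma_i/\lambda_i=\sigma_j/\lambda_j$ almost everywhere, which is (iii).

Lemma~\ref{lem:cell} now gives $M=M^\omega$ on $K$, completing both inductions.
\end{proof}

\section{Consequences for the Choice of a Pricing Scheme}
\label{sec:cons}

\subsection{Smooth Costs}

A scheme on the set of all cost functions is \emph{continuous in the cost} if pointwise convergence $C_n\to C$ implies $M(C_n;z)\to M(C;z)$ for every $z$. The average-cost, increasing-block and Shapley schemes all have this property, since for fixed $z$ their payments are linear combinations of finitely many values of $C$.

\begin{thm}\label{thm:smooth}
Let $M$ satisfy P1--P3 on the set of all cost functions and be continuous in the cost. The following are equivalent.
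\begin{enumerate}
\item[(a)] $M$ is a Shapley scheme.
\item[(b)] In every game with smooth costs, the round-robin dynamics converge from every profile.
\item[(c)] No shift game with smooth costs has a robust best-response cycle.
\end{enumerate}
When they hold, every game with smooth costs has a unique Nash equilibrium.
\end{thm}

\begin{proof}
Theorem~\ref{thm:suff} shows that (a) implies (b) and uniqueness. In a robust cycle of a shift game the two flexible consumers alternate and have unique best responses, so the round-robin dynamics follow the cycle. Thus (b) implies (c).

Assume (c), and suppose that $M$ has a rotor with merit-order costs. Replace each of its costs $C$ by the smooth cost
\[
C_n(s)=n\int_0^{1/n}\big[C(s+u)-C(u)\big]du+\frac{s^2}n .
\]
Then $C_n\to C$. By continuity in the cost and F3, the finitely many strict rotor inequalities still hold for large $n$. Lemma~\ref{lem:rotor} now contradicts (c). Hence there is no such rotor, and Section~\ref{sec:cycles} gives one $\omega$ with $M=M^\omega$ on all merit-order costs.

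Every cost function is a pointwise limit of merit-order costs: interpolate it linearly at the multiples of $1/n$ in $[0,n]$, and raise the slope by $1$ at $n$. Continuity in the cost now gives (a).
\end{proof}

\subsection{Equal Treatment and Protection}

An advantage of increasing-block pricing noted in \cite{ac} is the guarantee
\begin{equation}\label{eq:protect}
M_i(C;z)\le C(Nz_i)/N\qquad\text{for all $i$ and $z$},
\end{equation}
which limits a consumer's bill whatever the others demand.

\begin{cor}
Fix any merit-order cost $C$ and consider schemes on $\{C\}$ satisfying P1--P3.
\begin{enumerate}
\item[(a)] The Shapley--Shubik scheme is the only cycle-free scheme that charges equal demands equally.
\item[(b)] Average-cost pricing and increasing-block pricing each have a robust best-response cycle in a shift game.
\item[(c)] So does every scheme that satisfies \eqref{eq:protect}.
\end{enumerate}
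\end{cor}

\begin{proof}
Let only $i$ and $j$ have positive demands, with $0<z_i\le z_j=b_1$. Then $\Delta=C(z_i+z_j)-c_0(z_i+z_j)$ is positive, and
\[
M_i^\omega(z)=c_0z_i+\Delta\Pr(j\in\mathcal P_i).
\]
At $z_i=b_1$, equal treatment forces this probability to be $1/2$ for every pair. Hence there is one class and the weights are equal, which proves (a).

At $z_i=b_1/2$, the Shapley--Shubik scheme charges $i$ the amount $c_0z_i+\Delta/2$. Average-cost pricing charges $c_0z_i+\Delta/3$, and increasing-block pricing charges $c_0z_i$. Both treat equal demands equally, so neither is a Shapley scheme. Theorem~\ref{thm:main} gives (b).

For (c), take $i$ in the last class of any $\omega$, and let $z_i=b_1/N$. Then $M_i^\omega(z)>c_0z_i=C(Nz_i)/N$, so no Shapley scheme satisfies \eqref{eq:protect}.
\end{proof}

\subsection{Splittable Flows}
\label{sec:flows}

\begin{cor}
Let $M$ satisfy P1--P3 on the set of all merit-order costs. Then $M$ excludes best-response cycles in all atomic splittable congestion games with these costs if and only if it is a Shapley scheme.
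\end{cor}

\begin{proof}
Sufficiency is Theorem~\ref{thm:suff}. If $M$ is not a Shapley scheme, it has a rotor. By P3 and F3 we may perturb all its demands to rational values. In the game of Lemma~\ref{lem:rotor}, each consumer then mixes finitely many vectors $\mathbf u^k$, with entries in $\{0,\delta,\dots,L\delta\}$ for some $\delta>0$ and integer $L\ge1$. An inflexible consumer has just one such vector. We reproduce each of these strategy sets with bundles.

Give the consumer demand $L\delta$ and bundles $(k,\nu)$, $1\le\nu\le L$. Bundle $(k,\nu)$ contains the slots $t$ with $\mathbf u_t^k\ge\nu\delta$. For each triple $(k,\nu,\nu')$ add a resource available only to this consumer. It has cost $\Lambda\max(s-\delta,0)$ and belongs to bundle $(k,\nu)$ and to the bundles $(k',\nu')$ with $k'\ne k$. By P1 and P2 the consumer pays this cost in full.

Let $f_{k\nu}$ be the amount assigned to bundle $(k,\nu)$. The added resources cost nothing exactly when
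\begin{equation}\label{eq:gadget}
f_{k\nu}+\sum_{k'\ne k}f_{k'\nu'}\le\delta\qquad\text{for all }k,\nu,\nu' .
\end{equation}
Since the total demand is $L\delta$, the cases $\nu=\nu'$ force $\sum_kf_{k\nu}=\delta$. The other cases then give $f_{k\nu}\le f_{k\nu'}$. Thus \eqref{eq:gadget} holds exactly when $f_{k\nu}=\delta\xi_k$ for a probability vector $\xi$. The load on the original slots is then $\sum_k\xi_k\mathbf u^k$.

By Hoffman's bound \cite{hoffman}, the distance to a non-empty polyhedron is at most a constant times the total violation of its defining inequalities. By F2, the payments on the original slots are Lipschitz in $f$, uniformly in the other consumers' strategies. For large $\Lambda$, every best response therefore satisfies \eqref{eq:gadget}, and the cycle is preserved.
\end{proof}

\section{Conclusion}
\label{sec:concl}

We classified the slot-by-slot schemes satisfying P1--P3 that exclude best-response cycles for all convex load constraints. For any merit-order costs they are exactly the generalized weighted Shapley values. For schemes defined on all convex costs and continuous in the cost, the same family is characterized by convergence in games with smooth costs. Within this class, a retailer with a merit-order cost who must treat equal demands equally has one cycle-free option, and it must give up the protection \eqref{eq:protect} to use it.

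The converse uses arbitrarily many slots and suitably chosen load shapes or bundles. It does not cover a fixed horizon, strategy sets restricted to a daily energy requirement or to paths in a graph, or damped and gradient updates. Other schemes may be stable in those settings.

\begin{thebibliography}{99}
\bibitem{mr} A.-H. Mohsenian-Rad, V. W. S. Wong, J. Jatskevich, R. Schober, and A. Leon-Garcia, ``Autonomous demand-side management based on game-theoretic energy consumption scheduling for the future smart grid,'' \emph{IEEE Trans. Smart Grid}, vol. 1, no. 3, pp. 320--331, 2010.
\bibitem{ac} T. Agarwal and S. Cui, ``Noncooperative games for autonomous consumer load balancing over smart grid,'' arXiv:1104.3802, 2011.
\bibitem{ors} A. Orda, R. Rom, and N. Shimkin, ``Competitive routing in multiuser communication networks,'' \emph{IEEE/ACM Trans. Netw.}, vol. 1, no. 5, pp. 510--521, 1993.
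\bibitem{ms} H. Moulin and S. Shenker, ``Serial cost sharing,'' \emph{Econometrica}, vol. 60, no. 5, pp. 1009--1037, 1992.
\bibitem{jbgo} P. Jacquot, O. Beaude, S. Gaubert, and N. Oudjane, ``Analysis and implementation of a hourly billing mechanism for demand response management,'' arXiv:1712.08622, 2017.
\bibitem{harks} T. Harks, ``Monotonicity, uniqueness and Frank--Wolfe dynamics in atomic splittable congestion games,'' arXiv:2607.17684, 2026.
\bibitem{crv} H.-L. Chen, T. Roughgarden, and G. Valiant, ``Designing network protocols for good equilibria,'' \emph{SIAM J. Comput.}, vol. 39, no. 5, pp. 1799--1832, 2010.
\bibitem{gmw} R. Gopalakrishnan, J. R. Marden, and A. Wierman, ``Potential games are necessary to ensure pure Nash equilibria in cost sharing games,'' \emph{Math. Oper. Res.}, vol. 39, no. 4, pp. 1252--1296, 2014.
\bibitem{ks} P. Kleer and G. Sch\"afer, ``Topological price of anarchy bounds for clustering games on networks,'' arXiv:2011.09717, 2020.
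\bibitem{hm} S. Hart and A. Mas-Colell, ``Potential, value, and consistency,'' \emph{Econometrica}, vol. 57, no. 3, pp. 589--614, 1989.
\bibitem{kr} K. Kollias and T. Roughgarden, ``Restoring pure equilibria to weighted congestion games,'' \emph{ACM Trans. Econ. Comput.}, vol. 3, no. 4, 2015.
\bibitem{mosh} D. Monderer and L. S. Shapley, ``Potential games,'' \emph{Games Econ. Behav.}, vol. 14, pp. 124--143, 1996.
\bibitem{rock} R. T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{rosen} J. B. Rosen, ``Existence and uniqueness of equilibrium points for concave $n$-person games,'' \emph{Econometrica}, vol. 33, no. 3, pp. 520--534, 1965.
\bibitem{rs} T. Roughgarden and F. Schoppmann, ``Local smoothness and the price of anarchy in splittable congestion games,'' \emph{J. Econ. Theory}, vol. 156, pp. 317--342, 2015.
\bibitem{kalai} E. Kalai and D. Samet, ``On weighted Shapley values,'' \emph{Int. J. Game Theory}, vol. 16, pp. 205--222, 1987.
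\bibitem{shubik} M. Shubik, ``Incentives, decentralized control, the assignment of joint costs and internal pricing,'' \emph{Management Sci.}, vol. 8, no. 3, pp. 325--343, 1962.
\bibitem{hoffman} A. J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol. 49, no. 4, pp. 263--265, 1952.
\end{thebibliography}

\end{document}
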